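\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\V}{\mathcal V}
\newcommand{\Z}{\mathcal Z}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Convergence and Oscillation of Coevolving Actions and Opinions in Heterogeneous Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the coevolutionary model of Aghbolagh et al., agents on a two-layer network jointly revise a binary action and a continuous opinion by best response. Convergence from every initial state is known when the agents have identical parameters, both layers are symmetric, and each agent gives positive weight to their own action. We study heterogeneous agents with nondegenerate parameters. Under random activation, in which each agent is the sole reviser with probability bounded away from zero, we remove all three hypotheses. If the opinion layer is strongly connected, the state converges almost surely to a Nash equilibrium, and the probability of a later change of action and the expected opinion error both decay exponentially. Next, we consider arbitrary asynchronous orders in which everyone revises infinitely often. Take the class of symmetric connected networks in which every agent gives weight at least $a$ to their own action, and an explicit conformity index varies by a factor of at most $\kappa$ between neighbors. We prove that convergence is guaranteed throughout this class if and only if $a>0$ and $\kappa(1-2a)\le 1$. Finally, a set of parameter types guarantees convergence on all symmetric connected networks with positive self-weights exactly when the index is constant on that set.
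\end{abstract}

\begin{IEEEkeywords}
dynamics on networks, opinion dynamics, best response, heterogeneous agents, almost sure convergence
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{athematical} models of social networks seek to explain how local interactions determine what a population believes and what it does. Beliefs are commonly described by averaging rules, such as those of DeGroot~\cite{degroot} and of Friedkin and Johnsen~\cite{fj}. Choices are commonly described by network coordination games, in which asynchronous best responses reach an equilibrium on undirected graphs even if the agents have different thresholds~\cite{ramazi}. For either kind of model, predictions drawn from the equilibria are useful only if the dynamics approach them.

Several models couple the two processes, either by treating an action as a quantized opinion~\cite{martins} or by giving each variable its own update rule~\cite{zino}. Aghbolagh, Ye, Zino, Chen, and Cao~\cite{source} derived both updates from a single payoff. Their main result, \cite[Theorem~1]{source}, states that actions become constant in finite time and that opinions converge. It assumes identical parameters, symmetric weights on both layers, a self-loop at every node of the influence layer, and asynchronous revisions with bounded waiting times. The extension to heterogeneous populations is the first open problem listed in~\cite{source}.

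Later work has developed the model in several directions. Liang et al.~\cite{liang} studied anti-coordinating agents, again with identical parameters and symmetric layers. Closest to the present paper, Raineri, Ye, and Zino~\cite{raineri} showed that the game is supermodular. They proved monotone convergence for heterogeneous agents on directed networks, when the population starts from a consensus and is driven by committed agents; see also~\cite{broadcast} for control by broadcasting. For a public goods variant, Davidson et al.~\cite{davidson} obtained regions of attraction, and noted that convergence from all initial states is seen in simulations but has not been proved. To our knowledge, the problem posed in~\cite{source} has remained open for general initial states.

Supermodularity alone does not resolve it. In a finite supermodular game with scalar strategies, some best-response path leads from each state to an equilibrium~\cite{kty}. With vector strategies this can fail, as a standard example shows. Let two players choose from $\{-1,1\}^2$, the first copying the second, and the second copying the first with the coordinates exchanged. Both rules are monotone, yet on the strategies $(1,-1)$ and $(-1,1)$ the players chase each other forever. In the coevolutionary model every strategy is two-dimensional, and one revision can raise an action while lowering an opinion. Moreover, the update is discontinuous, so a trajectory that comes arbitrarily close to an equilibrium may still leave it.

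In this paper, we treat heterogeneous agents under two kinds of activation, assuming throughout that the parameters are nondegenerate (Assumption~\ref{as:par}). For random activation, Theorem~\ref{th:random} gives almost sure convergence to a Nash equilibrium at an exponential rate. Its only hypothesis on the network is strong connectivity of the communication layer, which cannot be omitted. Homogeneity, symmetry, and self-loops are all unnecessary. The main new step uses the contraction of opinions to find, in any minimal set that could trap the dynamics, one agent who has a least or a greatest strategy there.

For arbitrary asynchronous orders in which everyone revises infinitely often, we determine how much heterogeneity can be allowed. Theorem~\ref{th:fair} gives a local sufficient condition when the communication layer is reversible, and it contains \cite[Theorem~1]{source}. For symmetric connected networks, Theorem~\ref{th:threshold} gives the exact worst-case trade-off between self-loop weights and heterogeneity, and Theorem~\ref{th:types} identifies the parameter types that can be mixed whatever the positive self-loop weights. The accompanying counterexamples have periodic activation. Hence Theorem~\ref{th:random} would be false under the activation hypothesis of~\cite{source}.

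After the preliminaries below, Section~\ref{sec:model} recalls the model. Section~\ref{sec:conv} contains the convergence theorems, Section~\ref{sec:osc} locates the onset of oscillations, and Section~\ref{sec:concl} discusses open questions. The proofs are collected in the Appendix.

\subsection{Notation}

Inequalities between vectors are entrywise, $\|\cdot\|$ is the maximum norm, and $\mathbf 1$ is the vector of ones. We write $(\zeta,z_{-i})$ for the state obtained from $z$ by replacing the strategy of agent $i$ with $\zeta$.

\subsection{Graph Theory}

A layer on $\V=\{1,\dots,n\}$ is given by a nonnegative row-stochastic matrix $W$, with an edge from $i$ to $j$ when $w_{ij}>0$. It is \emph{connected} if each node has a directed path to every other node. It is \emph{reversible} if $\pi_iw_{ij}=\pi_jw_{ji}$ for some positive vector $\pi$ and all $i,j$. Symmetric layers are reversible with $\pi=\mathbf 1$. Normalizing the rows of a weighted undirected graph also gives a reversible layer, which is usually not symmetric.

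\subsection{Game Theory}

Let $f_i(\zeta,z)$ be the payoff of agent $i$ for choosing $\zeta$ when the current state is $z$, and let $\B_i(z)$ be the set of its maximizers in $\zeta$. As in~\cite{source}, a self-loop makes the agent's current strategy part of the environment $z$. A \emph{Nash equilibrium} is a state with $z_i\in\B_i(z)$ for all $i$. An \emph{$i$-successor} of $z$ is a state $(\zeta,z_{-i})$ with $\zeta\in\B_i(z)$.

\section{Coevolutionary Model}\label{sec:model}

We recall the model of~\cite{source} in a form suited to our analysis.

\subsection{Setting}

Each of $n\ge2$ agents has a strategy $z_i=(x_i,y_i)$, consisting of an action $x_i\in\{-1,1\}$ and an opinion $y_i\in[-1,1]$. The state $z=(x,y)$ lies in the compact set $\Z=\{-1,1\}^n\times[-1,1]^n$. Actions are observed on an \emph{influence layer} $A$, and opinions are exchanged on a \emph{communication layer} $W$. Action $+1$ has an advantage $\alpha\ge0$. Agent $i$ has a prejudice $u_i\in[-1,1]$ and a \emph{type} $(\lambda_i,\beta_i,\gamma_i)$, whose entries weight actions, opinions, and prejudice. The following assumption is in force throughout, and it covers the parameter range of \cite[Theorem~1]{source}.

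\begin{assumption}\label{as:par}
For every $i\in\V$, we have $\lambda_i,\beta_i\in(0,1)$ and $\gamma_i\in[0,1)$.
\end{assumption}

We set
\begin{equation}\label{eq:index}
c_i=(1-\lambda_i)(1-\gamma_i),\qquad c=\max_i c_i<1,\qquad \eta_i=\frac{\lambda_i(1-\beta_i)}{4\beta_ic_i}.
\end{equation}
The number $\eta_i$, which appears in the potential of~\cite{source}, compares the weights that agent $i$ puts on the two layers. We call it the \emph{conformity index}.

\subsection{Payoff Function}

For $\zeta=(\zeta_a,\zeta_o)\in\{-1,1\}\times[-1,1]$, the payoff is
\begin{align}
f_i(\zeta,z)={}&\frac{\lambda_i(1-\beta_i)}4\sum_ja_{ij}\big[(1-x_j)(1-\zeta_a)+(1+\alpha)(1+x_j)(1+\zeta_a)\big]\nonumber\\
&-\frac{\beta_i}2\Big[c_i\sum_jw_{ij}(\zeta_o-y_j)^2+(1-\lambda_i)\gamma_i(\zeta_o-u_i)^2+\lambda_i(\zeta_a-\zeta_o)^2\Big].\label{eq:payoff}
\end{align}
Its terms reward coordination, agreement of opinions, fidelity to the prejudice, and consistency of action with opinion. Define
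\begin{align}
h_i(y)&=c_i(Wy)_i+(1-\lambda_i)\gamma_iu_i,\nonumber\\
\psi_i(x)&=2\beta_ic_i\eta_i\big[(2+\alpha)(Ax)_i+\alpha\big],\label{eq:delta}\\
\delta_i(z)&=2\lambda_i\beta_ih_i(y)+\psi_i(x).\nonumber
\end{align}
Completing the square shows that, up to terms independent of $\zeta$,
\begin{equation}\label{eq:square}
f_i(\zeta,z)=\tfrac12\delta_i(z)\zeta_a-\tfrac12\beta_i\big(\zeta_o-h_i(y)-\lambda_i\zeta_a\big)^2 .
\end{equation}
Since $|h_i|\le1-\lambda_i$, we recover \cite[Proposition~1]{source}:
\begin{equation}\label{eq:br}
\B_i(z)=\big\{(s,\,h_i(y)+\lambda_is):\ s\in\{-1,1\},\ s\,\delta_i(z)\ge0\big\}.
\end{equation}
In particular, $\B_i(z)$ has one or two elements, and $\B_i$ has a closed graph.

\subsection{Dynamics}

Let $F_i(z)$ be the element of $\B_i(z)$ whose action is the sign of $\delta_i(z)$, or is $x_i$ if $\delta_i(z)=0$. At each time $t\ge0$, a set $\mathcal R(t)\subseteq\V$ of agents is active, and
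\begin{equation}\label{eq:dyn}
z_i(t+1)=\begin{cases}F_i(z(t))&\text{if }i\in\mathcal R(t),\\ z_i(t)&\text{otherwise.}\end{cases}
\end{equation}
The Nash equilibria are exactly the states with $F_i(z)=z_i$ for all $i$. The functions $h_i$, $\psi_i$, and $\delta_i$ are nondecreasing. So is $F_i$, because the new action is nondecreasing in both $\delta_i(z)$ and $x_i$. We will also use
\begin{equation}\label{eq:lip}
|\delta_i(x,y)-\delta_i(x,y')|\le2\|y-y'\|.
\end{equation}

A change of action is called a \emph{switch}. An activation sequence is \emph{asynchronous} if every $\mathcal R(t)$ is a singleton, and \emph{fair} if every agent is active infinitely often. From any starting time, we divide the sequence into consecutive \emph{rounds}, each being a shortest interval in which all agents are active. The next lemma extends \cite[Lemma~2]{source} by the usual contraction argument. It reduces convergence to showing that switches stop.

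\begin{lemma}\label{lem:fixed}
For each action vector $x$, there is a unique $y^x\in[-1,1]^n$ with $y^x_i=h_i(y^x)+\lambda_ix_i$ for all $i$. While the actions remain equal to $x$, the error $\|y(t)-y^x\|$ does not increase, and each round multiplies it by at most $c$. If the sequence is fair and the actions are eventually equal to $x$, then $z(t)\to(x,y^x)$, and this state is a Nash equilibrium.
\end{lemma}

\section{Convergence Analysis}\label{sec:conv}

We first consider random activation, for which we use no potential function. We then ask when convergence holds for every fair asynchronous sequence.

\subsection{Random Activation}

The plan is to steer any state close to an equilibrium, and from there to a state from which convergence is certain. Because $F_i$ is discontinuous, the closure of an invariant set need not be invariant. We therefore use a weaker notion, which allows ties to be broken either way.

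\begin{definition}
Let $U\subseteq\V$. A nonempty compact set $K\subseteq\Z$ is \emph{$U$-viable} if, for all $z\in K$ and $i\in U$, some $i$-successor of $z$ belongs to $K$.
\end{definition}

The following lemma is the core of the argument. It rules out traps like the one described in the Introduction, and it needs no hypothesis on the two layers.

\begin{lemma}\label{lem:viable}
Every $U$-viable set contains a state $z$ such that $z_i\in\B_i(z)$ for all $i\in U$.
\end{lemma}

The proof freezes one agent and applies induction to the others, in the spirit of results for finite games with strategic complementarities~\cite{kty,uno}. Those results need scalar strategies for all players, or for all but one. Here, a suitable agent is found by comparing the ranges of the opinions. Compactness then gives a bound that is uniform in the initial state.

\begin{lemma}\label{lem:reach}
For each $\eps>0$, there is an integer $L_0$ with the following property. From every state, some sequence of at most $L_0$ single activations leads to a state $(x,y)$ such that $(x,y^x)$ is a Nash equilibrium and $\|y-y^x\|<\eps$.
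\end{lemma}

Proximity is not enough if some agents are indifferent at the equilibrium. To handle them, let $g$ be the smallest nonzero value of $|\delta_i(x,y^x)|$ over all $i$ and $x$, with $g=1$ if there is none. Fix an integer $M_0\ge1$ with $4c^{M_0}<g$, and put $M=n(M_0+1)$.

\begin{definition}
A state is \emph{settled} if, along every activation sequence started from it, no switch occurs after the first $M$ rounds.
\end{definition}

Any state reached from a settled state is again settled.

\begin{lemma}\label{lem:settle}
If $W$ is connected, there is an integer $L\ge1$ such that, from every state, some sequence of at most $L$ single activations leads to a settled state.
\end{lemma}

As in the theory of weakly acyclic games~\cite{young}, a random process will eventually follow such a sequence.

\begin{assumption}\label{as:random}
There is $p>0$ such that $\mathbb P[\mathcal R(t)=\{i\}\mid\mathcal R(0),\dots,\mathcal R(t-1)]\ge p$ almost surely, for all $i$ and $t$.
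\end{assumption}

This covers choosing one agent uniformly at random. It also covers activating the agents independently with fixed probabilities in $(0,1)$, and it permits dependence on the past. We can now state the main result.

\begin{theorem}\label{th:random}
Let Assumptions~\ref{as:par} and~\ref{as:random} hold, let $W$ be connected, and let $A$ be any row-stochastic matrix. From every initial state, $z(t)$ converges almost surely to a (random) Nash equilibrium $(x^*,y^*)$. Moreover, there are $C>0$ and $\rho\in(0,1)$, depending only on the model and on $p$, such that for all $t\ge0$,
\begin{equation}\label{eq:rate}
\mathbb P\big[x(s)\ne x^*\text{ for some }s\ge t\big]\le C\rho^t,\qquad \mathbb E\|y(t)-y^*\|\le C\rho^t .
\end{equation}
\end{theorem}

The agents may all have different types, both layers may be directed, and indifference at equilibria is allowed. The constants do not depend on the initial state, but they come from a compactness argument and are not explicit. Connectivity of $W$ is part of the setting of~\cite{source}, and the theorem fails without it.

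\begin{example}
Take three agents of a common type, with $\alpha=0$, $u=0$, and $A=W$, where $w_{11}=w_{22}=1$ and $w_{31}=w_{32}=1/2$. Start from $z_1=(1,0)$ and $z_2=(-1,0)$, and activate one agent uniformly at random at each step. Agents $1$ and $2$ never switch. After they have been active $N_1$ and $N_2$ times, we have $(Ax)_3=0$ and
\[
y_1+y_2=\frac{\lambda\,(c^{N_2}-c^{N_1})}{1-c}.
\]
Thus $\delta_3$ has the sign of $N_1-N_2$. This difference is a lazy symmetric random walk, so it takes both signs infinitely often. By the conditional Borel--Cantelli lemma, agent $3$ almost surely switches infinitely often.
\end{example}

\subsection{Arbitrary Activation}

We next drop randomness and ask for the following property.

\begin{definition}
A model is \emph{always convergent} if, for every initial state and every fair asynchronous sequence, the actions are eventually constant and $z(t)$ converges to a Nash equilibrium.
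\end{definition}

Suppose that $W$ is reversible with weights $\pi$. We measure the imbalance of an edge of the influence layer by
\begin{equation}\label{eq:theta}
\theta_{ij}=\frac{r_{ij}-r_{ji}}{r_{ij}+r_{ji}}\in[-1,1],\qquad\text{where } r_{ij}=\pi_i\eta_ia_{ij},
\end{equation}
with $\theta_{ij}=0$ if $r_{ij}=r_{ji}=0$. The number $s_{ij}=r_{ij}(1-\theta_{ij})$ is the harmonic mean of $r_{ij}$ and $r_{ji}$, so $s_{ij}=s_{ji}$. We modify the potential of~\cite{source} by using these symmetric weights:
\begin{equation}\label{eq:Psi}
\Psi(z)=\frac{2+\alpha}2\sum_{i}\sum_{j\ne i}s_{ij}x_ix_j+\frac12\sum_{i,j}\pi_iw_{ij}y_iy_j+\sum_i\pi_i\phi_i(z_i),
\end{equation}
where
\[
\phi_i(z_i)=\alpha\eta_ix_i+\frac{(1-\lambda_i)\gamma_iu_iy_i+\lambda_ix_iy_i-y_i^2/2}{c_i}.
\]
Write $v_i=y_i-\lambda_ix_i$, so that $v_i(t+1)=h_i(y(t))$ whenever $i$ is active at time $t$.

\begin{lemma}\label{lem:potential}
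Let $W$ be reversible, and let $i$ be the only active agent at time $t$. Then
\begin{equation}\label{eq:incr}
\Psi(z(t+1))-\Psi(z(t))\ge\frac{\pi_i}{2c_i}\big(v_i(t+1)-v_i(t)\big)^2+D(t),
\end{equation}
where $D(t)=0$ if $i$ does not switch, and otherwise
\begin{equation}\label{eq:D}
D(t)=2(2+\alpha)\pi_i\eta_i\Big[a_{ii}+\sum_{j\ne i}a_{ij}\theta_{ij}x_i(t)x_j(t)\Big].
\end{equation}
\end{lemma}

Thus a self-loop can compensate for imbalance. This idea is known for asymmetric Hopfield networks, whose states are purely binary~\cite{xu}. In the present model it gives the following result.

\begin{theorem}\label{th:fair}
Let Assumption~\ref{as:par} hold and let $W$ be reversible. If
\begin{equation}\label{eq:local}
a_{ii}>\sum_{j\ne i}a_{ij}|\theta_{ij}|\qquad\text{for all }i\in\V,
\end{equation}
then the model is always convergent. The number of switches along asynchronous sequences is bounded by a constant that depends only on the model.
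\end{theorem}

Under the hypotheses of \cite[Theorem~1]{source}, every $\theta_{ij}$ vanishes and \eqref{eq:local} reads $a_{ii}>0$. That theorem follows, without its bound on waiting times. Condition~\eqref{eq:local} also admits heterogeneous types and a directed influence layer.

\section{Emergence of Persistent Oscillations}\label{sec:osc}

We now return to symmetric connected layers, the setting of~\cite{source}, and determine exactly when heterogeneity can sustain oscillations.

\subsection{A Sharp Threshold}

For $a\in[0,1)$ and $\kappa\ge1$, let $\mathcal C(a,\kappa)$ be the class of models, of any size, that satisfy Assumption~\ref{as:par}, have symmetric connected layers, and obey
\[
a_{ii}\ge a\quad\text{for all }i,\qquad\qquad \eta_i\le\kappa\eta_j\quad\text{whenever }a_{ij}>0 .
\]
The models covered by \cite[Theorem~1]{source} lie in classes with $a>0$ and $\kappa=1$.

\begin{theorem}\label{th:threshold}
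All models in $\mathcal C(a,\kappa)$ are always convergent if and only if
\begin{equation}\label{eq:threshold}
a>0\qquad\text{and}\qquad\kappa(1-2a)\le1 .
\end{equation}
If \eqref{eq:threshold} fails, the class contains a model with at most four agents in which, for some initial state and cyclic order of activation, every revision is a switch.
\end{theorem}

The threshold does not depend on the population size, and it constrains only neighbors. For instance, with $a=1/4$ the index may double across each edge, so distant agents may differ by an arbitrarily large factor. With $a\ge1/2$ the types are unrestricted. The case of equality in \eqref{eq:threshold} does not follow from Theorem~\ref{th:fair}, and its proof rests on a total variation estimate for $v$.

\begin{remark}
The oscillation for $a=0$ uses three identical agents, so the self-loop hypothesis of \cite[Theorem~1]{source} cannot be deleted. Along this trajectory, $\psi_i$ vanishes whenever $i$ is active. With $\gamma=0$, it is therefore also a trajectory of the anti-coordination model of~\cite{liang}, which reverses the sign of $\psi_i$. Hence Theorem~4 in the arXiv version of~\cite{liang} needs an additional hypothesis.
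\end{remark}

\subsection{Compatible Types}

The counterexamples in Theorem~\ref{th:threshold} use specially chosen types. If the self-loops may be arbitrarily light, any two types with different indices suffice.

\begin{theorem}\label{th:types}
Let $\mathcal P$ be a nonempty set of types satisfying Assumption~\ref{as:par}. The following are equivalent.
\begin{enumerate}
\item Every model with types in $\mathcal P$, symmetric connected layers, and $a_{ii}>0$ for all $i$ is always convergent.
\item The conformity index is constant on $\mathcal P$.
\end{enumerate}
When they fail, some such model has infinitely many switches under a cyclic order of activation.
\end{theorem}

Homogeneity of three parameters in~\cite{source} can thus be replaced by homogeneity of one number, and by no weaker condition on the set of types. All the counterexamples in this section have connected layers. By Theorem~\ref{th:random}, their oscillations stop almost surely if, at each step and with a fixed positive probability, the scheduled agent is replaced by a uniformly random one.

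\section{Conclusions}\label{sec:concl}

We have studied the coevolutionary model for heterogeneous agents with nondegenerate parameters. Under random activation, a connected communication layer suffices for almost sure convergence at an exponential rate. Under arbitrary fair asynchronous activation on symmetric connected networks, the worst case is decided by the self-loop weights and the variation of one index between neighbors.

Several questions remain. First, our proof does not show how the constants in Theorem~\ref{th:random} grow with the population size. Second, Theorem~\ref{th:threshold} is exact for classes of models, and particular networks outside the threshold may still be always convergent. The case $A=W$ is of special interest, since our heterogeneous counterexamples use different weights on the two layers. Third, populations that mix coordinating and anti-coordinating agents lack the monotonicity used in Lemma~\ref{lem:viable}, and will need other methods.

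\appendix

\subsection{Proof of Lemma~\ref{lem:fixed}}

The map $T_x(y)=(h_i(y)+\lambda_ix_i)_{i\in\V}$ sends $[-1,1]^n$ into itself and is a contraction with constant $c$. Let $y^x$ be its fixed point and put $e=y-y^x$. A revision without a switch replaces $e_i$ by $c_i(We)_i$. Hence $\|e\|$ does not increase, and once agent $i$ has been active in a round, $|e_i|$ is at most $c$ times the norm at the start of that round.

Under the final hypothesis of the lemma, it follows that $y(t)\to y^x$. At all late activation times of $i$ we have $x_i\delta_i(z(t))\ge0$. In the limit $x_i\delta_i(x,y^x)\ge0$, so $(x,y^x)$ is a Nash equilibrium by \eqref{eq:br}. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:viable}}

We use induction on $|U|$. The case $U=\emptyset$ is trivial, so let $U\ne\emptyset$.

\emph{Part 1: A minimal viable set.} The intersection of a chain of $U$-viable sets is nonempty and compact. It is also $U$-viable. Indeed, a state has at most two $i$-successors, and if each were missing from some member of the chain, one member would miss them all. By Zorn's lemma, we may assume that the given set $K$ is minimal among $U$-viable sets.

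For $j\notin U$, the strategy $z_j$ is constant on $K$, because fixing its value gives a $U$-viable subset. Let $\underline y_j$ and $\overline y_j$ be the minimum and maximum of $y_j$ on $K$. Choose $k\in U$ maximizing $\overline y_k-\underline y_k$, and call this maximum $d$. Then $\|\overline y-\underline y\|=d$. We claim that
\begin{equation}\label{eq:range}
h_k(\underline y)\le y_k-\lambda_kx_k\le h_k(\overline y)\qquad\text{for all }z\in K .
\end{equation}
Every $k$-successor of a state of $K$ satisfies these inequalities, and revisions by other agents preserve them. Thus the states of $K$ that satisfy them form a $U$-viable set, which equals $K$ by minimality.

\emph{Part 2: An extreme strategy.} Suppose that neither $(-1,\underline y_k)$ nor $(1,\overline y_k)$ is a value of $z_k$ on $K$. Then both $(1,\underline y_k)$ and $(-1,\overline y_k)$ are, and \eqref{eq:range} gives
\[
d+2\lambda_k=(\overline y_k+\lambda_k)-(\underline y_k-\lambda_k)\le h_k(\overline y)-h_k(\underline y)\le c_kd ,
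\]
which is impossible. We treat the case in which $(-1,\underline y_k)$ occurs. The other case follows by reversing the order in Part~3.

The set $\{z\in K:z_k=(-1,\underline y_k)\}$ is $(U\setminus\{k\})$-viable. By induction, it contains a state $z^0$ with $z^0_i\in\B_i(z^0)$ for all $i\in U\setminus\{k\}$.

\emph{Part 3: Moving upward.} Let $S$ be the set of $z\in K$ such that every $i\in U$ satisfies at least one of the following:
\begin{itemize}
\item[(a)] $z_i\in\B_i(\tilde z)$ for some $\tilde z\in\Z$ with $\tilde z\le z$;
\item[(b)] $i=k$ and $z_k=(-1,\underline y_k)$.
\end{itemize}
This set contains $z^0$. It is compact, because $\Z$ is compact and each $\B_i$ has a closed graph. Let $z$ maximize $\sum_j(x_j+y_j)$ over $S$. Suppose that $z_i\notin\B_i(z)$ for some $i\in U$, and choose $\zeta\in\B_i(z)$ with $z'=(\zeta,z_{-i})\in K$.

We show that $\zeta\ge z_i$. In case (b), this holds because $z'\in K$. In case (a), we have $z_i=(x_i,h_i(\tilde y)+\lambda_ix_i)$ with $h_i(\tilde y)\le h_i(y)$, so it holds whenever $\zeta_a\ge x_i$. The remaining possibility, $x_i=1$ and $\zeta_a=-1$, gives
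\[
0\le\delta_i(\tilde z)\le\delta_i(z)\le0 .
\]
Both summands of $\delta_i$ in \eqref{eq:delta} are nondecreasing and $\lambda_i\beta_i>0$, so $h_i(\tilde y)=h_i(y)$. Together with $\delta_i(z)=0$, this yields $z_i\in\B_i(z)$, contrary to the choice of $i$.

Thus $z'\ge z$ and $z'\ne z$. At $z'$, agent $i$ satisfies (a) with $\tilde z=z$, and every other agent of $U$ satisfies the same condition as at $z$. Hence $z'\in S$, contradicting maximality. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:reach}}

Let $O_0$ be the set of target states in the lemma. It is open in $\Z$ and contains every Nash equilibrium. Define
\[
O_{l+1}=O_l\cup\bigcup_{i\in\V}\{z:\text{every $i$-successor of $z$ lies in }O_l\}.
\]
Each $O_l$ is open. Indeed, if $O_l$ is open, the states with an $i$-successor outside $O_l$ form the union, over $s=\pm1$, of the closed sets
\[
\big\{z:\ s\,\delta_i(z)\ge0,\ \big((s,h_i(y)+\lambda_is),z_{-i}\big)\notin O_l\big\}.
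\]
From any state of $O_l$, at most $l$ single activations lead to $O_0$.

Suppose that the compact set $K=\Z\setminus\bigcup_lO_l$ is nonempty, and take $z\in K$ and $i\in\V$. If no $i$-successor of $z$ belonged to $K$, all of them would lie in a common $O_l$, giving $z\in O_{l+1}$. So $K$ is $\V$-viable. By Lemma~\ref{lem:viable}, it contains a Nash equilibrium, contradicting $K\cap O_0=\emptyset$. The increasing open sets $O_l$ therefore cover $\Z$, and compactness gives $O_{L_0}=\Z$ for some $L_0$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:settle}}

Call $z$ \emph{rising} if $F_i(z)\ge z_i$ for all $i$, and \emph{falling} if $F_i(z)\le z_i$ for all $i$. Each argument below remains valid when the order is reversed, so we treat one direction only.

\emph{Part 1: Rising states are settled.} We begin with the classical monotone iteration argument~\cite{topkis}, which is also used in~\cite{raineri}. If $z$ is rising and $z'$ follows it under \eqref{eq:dyn}, then $z'\ge z$ and $F_i(z')\ge F_i(z)\ge z_i'$ for all $i$. So $z'$ is rising. Every trajectory from $z$ is therefore nondecreasing and has at most $n$ switches.

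Divide the first $M$ rounds into $n$ blocks of $M_0+1$ rounds. If each block contains a switch, no further switch is possible. Otherwise, consider a block in which the actions stay equal to some $x$. During its last round, Lemma~\ref{lem:fixed} and \eqref{eq:lip} give
\[
|\delta_i(z(t))-\delta_i(x,y^x)|\le4c^{M_0}<g .
\]
Each agent with $x_i=-1$ is active in that round and does not switch. Hence $\delta_i(x,y^x)<g$, and so $\delta_i(x,y^x)\le0$ by the definition of $g$.

At the end of the block, each $y_i$ equals $h_i(\tilde y)+\lambda_ix_i$ for an earlier opinion vector $\tilde y\le y$. Thus $y\le T_x(y)$, and iterating the nondecreasing contraction $T_x$ gives $y\le y^x$. Steps without switches preserve this inequality. While it holds, agents with $x_i=-1$ have $\delta_i\le\delta_i(x,y^x)\le0$ and do not switch. The other agents do not switch because the trajectory is nondecreasing. Hence no switch occurs after the block.

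\emph{Part 2: A switch near an equilibrium can be propagated.} Put
\[
\omega=\min\{c_iw_{ij}:w_{ij}>0\},\qquad d_l=(\omega/2)^{l-1}\min_i\lambda_i,\qquad \eps=\min\{d_n,\,g/4\}.
\]
Let $z^*=(x^*,y^*)$ be a Nash equilibrium. Consider a state $(x^*,y)$ with $\|y-y^*\|\le\eps$ at which some agent $i_1$ would switch, say from $-1$ to $1$. Order the agents as $i_1,\dots,i_n$ by their distance to $i_1$ in the layer $W$. Then each $i_l$ with $l\ge2$ has an edge to an earlier agent. Activate them once each, in this order.

We claim that agent $i=i_l$ moves to a strategy with
\begin{equation}\label{eq:cascade}
x_i\ge x_i^*,\qquad y_i\ge y_i^*+d_l .
\end{equation}
For $l=1$, the new opinion is at least $h_i(y^*)-\eps+\lambda_i=y_i^*+2\lambda_i-\eps\ge y_i^*+d_1$. For $l\ge2$, let $z=(x,y)$ be the state just before $i$ revises. By induction, $x\ge x^*$, all entries of $y-y^*$ are at least $-\eps$, and some $j$ with $w_{ij}>0$ has $y_j-y_j^*\ge d_{l-1}$. Therefore
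\[
h_i(y)-h_i(y^*)\ge\omega d_{l-1}-\eps=2d_l-\eps\ge d_l ,
\]
and $\delta_i(z)>\delta_i(z^*)$. If $x_i^*=1$, then $\delta_i(z^*)\ge0$ and the action remains $1$. This proves \eqref{eq:cascade}.

Before revising, agent $i=i_l$ had action $x_i^*$ and opinion at most $y_i^*+\eps\le y_i^*+d_l$. So all $n$ revisions are upward, and the final state $\hat z$ dominates every intermediate state. If $z$ is the state at which $i$ revised, then $F_i(\hat z)\ge F_i(z)=\hat z_i$. Hence $\hat z$ is rising, and it is settled by Part~1.

\emph{Part 3: Producing a switch or excluding all switches.} For $k\in\V$, let $q^k\in[0,1]^n$ be the solution of
\[
q_k=1,\qquad q_j=c_j(Wq)_j\quad(j\ne k).
\]
It exists by contraction. Its entries are positive, by induction on the distance to $k$. Fix $N$ with $2c^N<\min_{j,k}q^k_j$.

Starting from any state, use Lemma~\ref{lem:reach} to reach a state $(x^*,y)$ such that $z^*=(x^*,y^*)$ is a Nash equilibrium and $e=y-y^*$ satisfies $\|e\|<\eps$. If $e=0$, this state is settled. Otherwise, choose $k$ with $|e_k|=\|e\|$, say $e_k>0$. Plan $N$ sweeps through $\V\setminus\{k\}$, followed by one sweep through $\V$. Until a switch occurs, $\|e\|<\eps$ by Lemma~\ref{lem:fixed}. If some planned revision would be a switch, apply Part~2 at the first such moment.

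Suppose instead that the plan produces no switch. During the first $N$ sweeps, $e_k$ is fixed. The vector $e'=e-e_kq^k$ has $e'_k=0$, its norm is initially at most $2e_k$, and a revision by $j\ne k$ replaces $e_j'$ with $c_j(We')_j$. After these sweeps $\|e'\|\le2c^Ne_k$, so all entries of $e$ are positive. They remain positive during the last sweep.

When an agent with $x_i^*=-1$ revises in the last sweep, at a state $z$, we thus have $\delta_i(z^*)<\delta_i(z)\le0$. Hence $\delta_i(z^*)\le-g$. The final state lies in the set
\[
\{(x^*,y):\ 0\le y-y^*\le\eps\mathbf 1\}.
\]
On this set, agents with $x_i^*=1$ have $\delta_i\ge\delta_i(z^*)\ge0$, and the others have $\delta_i\le-g+2\eps<0$. No agent can switch, and the updates $e_i\mapsto c_i(We)_i$ leave the set invariant. So the final state is settled.

In every case, $L=L_0+(N+2)n$ activations suffice. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:random}}

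Fix the initial state. Given the past, the sequence supplied by Lemma~\ref{lem:settle} is followed with probability at least $p^L$. Since settled states remain settled,
\[
\mathbb P[z(m)\text{ is not settled}]\le(1-p^L)^{\lfloor m/L\rfloor}.
\]
Let $J(s,m)$ be the number of rounds, counted from time $s$, that are completed in $[s,s+m)$. This interval contains $\lfloor m/n\rfloor$ disjoint windows of length $n$. Each window activates all agents with conditional probability at least $p^n$, and $J(s,m)$ is at least the number of windows that do so. Hence the sequence is almost surely fair, and
\[
\mathbb E\big[c^{J(s,m)}\big]\le b_m:=\big(1-(1-c)p^n\big)^{\lfloor m/n\rfloor}.
\]
Let $G_m$ be the event that $z(m)$ is settled and $J(m,m)\ge M$. By Markov's inequality,
\begin{equation}\label{eq:bad}
1-\mathbb P[G_m]\le(1-p^L)^{\lfloor m/L\rfloor}+c^{-M}b_m .
\end{equation}
On $G_m$, the actions are constant from time $2m$ onward. Letting $m\to\infty$ shows that they are almost surely eventually constant. Lemma~\ref{lem:fixed} then gives convergence to a Nash equilibrium $(x^*,y^*)$.

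Now take $m=\lfloor t/3\rfloor$. The probability in \eqref{eq:rate} is at most $1-\mathbb P[G_m]$. On $G_m$, Lemma~\ref{lem:fixed} gives $\|y(t)-y^*\|\le2c^{J(2m,m)}$, so
\[
\mathbb E\|y(t)-y^*\|\le2b_m+2\big(1-\mathbb P[G_m]\big).
\]
By \eqref{eq:bad}, both bounds decay exponentially in $t$, uniformly in the initial state. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:potential} and Theorem~\ref{th:fair}}

Write $z=z(t)$, let $\Delta$ denote the change at this step, and set $\Delta f_i=f_i(F_i(z),z)-f_i(z_i,z)$. Since $\delta_i(z)\Delta x_i\ge0$, \eqref{eq:square} gives
\begin{equation}\label{eq:gain}
\Delta f_i=\tfrac12\delta_i(z)\Delta x_i+\tfrac12\beta_i(\Delta v_i)^2\ge\tfrac12\beta_i(\Delta v_i)^2 .
\end{equation}
Expanding \eqref{eq:payoff} gives
\[
\frac{\pi_i\Delta f_i}{\beta_ic_i}=(2+\alpha)\Delta x_i\sum_jr_{ij}x_j+\pi_i(Wy)_i\Delta y_i+\pi_i\Delta\phi_i .
\]
The weights $s_{ij}$ and $\pi_iw_{ij}$ are symmetric, so
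\[
\Delta\Psi=(2+\alpha)\Delta x_i\sum_{j\ne i}s_{ij}x_j+\pi_i(Wy)_i\Delta y_i+\tfrac12\pi_iw_{ii}(\Delta y_i)^2+\pi_i\Delta\phi_i .
\]
Subtracting, and using $r_{ij}-s_{ij}=r_{ij}\theta_{ij}$, we obtain
\[
\Delta\Psi\ge\frac{\pi_i\Delta f_i}{\beta_ic_i}-(2+\alpha)\Delta x_i\Big[r_{ii}x_i+\sum_{j\ne i}r_{ij}\theta_{ij}x_j\Big].
\]
At a switch $\Delta x_i=-2x_i$, and otherwise $\Delta x_i=0$. With \eqref{eq:gain}, this proves Lemma~\ref{lem:potential}.

Under \eqref{eq:local}, $\Psi$ never decreases, and every switch raises it by at least
\[
\sigma=2(2+\alpha)\min_i\pi_i\eta_i\Big(a_{ii}-\sum_{j\ne i}a_{ij}|\theta_{ij}|\Big)>0 .
\]
There are therefore at most $(\max_\Z\Psi-\min_\Z\Psi)/\sigma$ switches. Lemma~\ref{lem:fixed} completes the proof of Theorem~\ref{th:fair}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:threshold}}

\emph{Part 1: Below the threshold.} Take $\pi=\mathbf 1$. If $a_{ij}>0$, then $\theta_{ij}=(\eta_i-\eta_j)/(\eta_i+\eta_j)$, so $|\theta_{ij}|\le\bar\theta:=(\kappa-1)/(\kappa+1)$. Consequently,
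\begin{equation}\label{eq:margin}
a_{ii}-\sum_{j\ne i}a_{ij}|\theta_{ij}|\ge a_{ii}-(1-a_{ii})\bar\theta\ge\frac{1-\kappa(1-2a)}{\kappa+1}.
\end{equation}
If $\kappa(1-2a)<1$, Theorem~\ref{th:fair} applies.

\emph{Part 2: At the threshold.} Let $a>0$ and $\kappa(1-2a)=1$, so that $\bar\theta>0$. Fix an initial state and a fair asynchronous sequence. By \eqref{eq:margin}, $D(t)\ge0$. As $\Psi$ is bounded, \eqref{eq:incr} shows that $D(t)\to0$ and $v(t+1)-v(t)\to0$. Since $D(t)$ takes finitely many values, $D(t)=0$ for all large $t$.

We first show that $v(t)$ converges. If $s<t$ are consecutive activation times of $i$, then
\[
v_i(t+1)-v_i(t)=h_i(y(t))-h_i(y(s))=c_i(P+Q),
\]
where
\[
P=\sum_jw_{ij}\big(v_j(t)-v_j(s)\big),\qquad Q=\sum_jw_{ij}\lambda_j\big(x_j(t)-x_j(s)\big).
\]
The quantity $Q$ ranges over a finite set, and $P+Q\to0$ as $t\to\infty$. Hence, for large $t$, either $Q=0$ or $|P+Q|\le|Q|/2$. In the second case $|P|\ge|Q|/2$. In both cases,
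\[
|v_i(t+1)-v_i(t)|\le c|P| .
\]
Let $V_i(T)=\sum_{t<T}|v_i(t+1)-v_i(t)|$. The intervals between consecutive activations of $i$ are disjoint, so summing gives
\[
V_i(T)\le C_0+c\sum_jw_{ij}V_j(T),
\]
where $C_0$ accounts for finitely many early steps and is independent of $i$ and $T$. Thus $\max_iV_i(T)\le C_0/(1-c)$, and $v(t)$ has a limit $v^*$.

Suppose that the set $I$ of agents who switch infinitely often is nonempty, and choose $i\in I$ with the smallest index $\eta_i$. At each late switch of $i$, the equality $D(t)=0$ and \eqref{eq:margin} force
\begin{equation}\label{eq:extreme}
\theta_{ij}x_i(t)x_j(t)=-\bar\theta\qquad\text{for all }j\ne i\text{ with }a_{ij}>0 .
\end{equation}
The sign of $x_i(t)$ alternates along these times, so every such $j$ belongs to $I$. Then $\eta_j\ge\eta_i$, so $\theta_{ij}\le0$, and \eqref{eq:extreme} gives $x_j(t)=x_i(t)$. Hence $(Ax(t))_i=x_i(t)$ at every late switch of $i$.

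At late upward switches we thus have $2\lambda_i\beta_iv_i(t+1)+\psi_i(-\mathbf 1)>0$. At late downward switches we have $2\lambda_i\beta_iv_i(t+1)+\psi_i(\mathbf 1)<0$. In the limit,
\[
\psi_i(\mathbf 1)\le-2\lambda_i\beta_iv_i^*\le\psi_i(-\mathbf 1),
\]
which contradicts \eqref{eq:delta}. So $I$ is empty, and Lemma~\ref{lem:fixed} applies.

\emph{Part 3: Oscillation for $a=0$.} Take three agents of a common type, with $\alpha=0$, $u=0$, and $a_{ij}=w_{ij}=1/2$ for $i\ne j$. This model belongs to $\mathcal C(0,\kappa)$ for every $\kappa\ge1$. Let $b\in(0,1)$ solve $2b^2=c(1-b)$, and define the strategies
\[
\xi_m=(-1)^m\big(1,\ \lambda+(1-\lambda)b^m\big),\qquad m\ge0 .
\]
Start agents $1,2,3$ at $\xi_0,\xi_1,\xi_2$, and activate them cyclically in this order. If the active agent $i$ holds $\xi_m$ and the others hold $\xi_{m+1}$ and $\xi_{m+2}$, then $\psi_i(x)=0$ and
\[
h_i(y)=\frac c2(1-\lambda)(-b)^{m+1}(1-b)=(1-\lambda)(-b)^{m+3}.
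\]
The agent therefore moves to $\xi_{m+3}$, which is a switch. By induction, every revision is a switch.

\emph{Part 4: Oscillation for $\kappa(1-2a)>1$.} Again let $\alpha=0$ and $u=0$. By \eqref{eq:delta}, an active agent switches exactly when
\begin{equation}\label{eq:pressure}
\Lambda_i:=-x_i\big[\lambda_i(Wy)_i+2\eta_i(Ax)_i\big]>0 .
\end{equation}
Place four agents on a ring, with indices taken modulo $4$. Start from $x=(1,1,-1,-1)$ and repeat the order $3,1,4,2$. If every revision is a switch, the actions pass through
\[
(1,1,1,-1),\quad(-1,1,1,-1),\quad(-1,1,1,1),\quad(-1,-1,1,1),
\]
and the last vector is the negative of the initial one. Hence, as long as all earlier revisions were switches, the active agent $i$ sees
\begin{equation}\label{eq:pattern}
x_{i-1}=-x_i,\qquad x_{i+1}=x_i .
\end{equation}

Choose $\eta'>0$ with $2\eta'<1<2\kappa\eta'(1-2a)$. For small $\eps>0$, define symmetric connected layers whose nonzero weights are
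\[
a_{ii}=a,\quad a_{12}=a_{34}=1-a-\eps,\quad a_{23}=a_{41}=\eps,\qquad w_{23}=w_{41}=1-\eps,\quad w_{12}=w_{34}=\eps .
\]
Let $\lambda_i=1-\eps$ and $\gamma_i=0$. By \eqref{eq:index}, we can choose $\beta_i\in(0,1)$ so that $\eta_1=\eta_3=\eta'$ and $\eta_2=\eta_4=\kappa\eta'$. This model belongs to $\mathcal C(a,\kappa)$.

Take $y(0)=x(0)$. Since $|h_i|\le\eps$, we have $\|y(t)-x(t)\|\le2\eps$ at all times. Under \eqref{eq:pattern}, it follows that
\[
\Lambda_i=\begin{cases}1-2\eta'+O(\eps)&\text{for odd }i,\\ 2\kappa\eta'(1-2a)-1+O(\eps)&\text{for even }i,\end{cases}
\]
with error terms uniform in time. Both values are positive for small $\eps$. By induction, every revision is a switch. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:types}}

If the index is constant on $\mathcal P$ and the layers are symmetric, then $\theta_{ij}=0$ for $\pi=\mathbf 1$, and Theorem~\ref{th:fair} applies.

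Conversely, suppose that $\mathcal P$ contains types $(\lambda',\beta',\gamma')$ and $(\lambda'',\beta'',\gamma'')$ with indices $\eta'<\eta''$. Choose $\mu>0$ such that
\[
2\eta'\mu<\lambda'\lambda''<2\eta''\mu .
\]
Let $\alpha=0$ and $u=0$, let $\eps>0$ be small, and take an integer $N\ge\eps^{-2}$. We use four \emph{ring agents}, with $1,3$ of the first type and $2,4$ of the second. We add $2N$ \emph{background agents} of the first type. The layers are symmetric, and the nonzero weights among ring agents are
\[
w_{23}=w_{41}=\eps,\qquad a_{12}=a_{34}=\mu\eps,\qquad a_{ii}=\eps^2 .
\]
On each layer, the remaining weight of each ring agent is divided equally among the background agents. The remaining weight of each background agent, which is at least $1-2/N$, is placed on a self-loop. Both layers are connected, and all $a_{ii}$ are positive.

Put $c'=(1-\lambda')(1-\gamma')$ and $\bar y=\lambda'/(1-c')\in(0,1]$. Start $N$ background agents at $(1,\bar y)$ and the other $N$ at $(-1,-\bar y)$. Start the ring with actions $(1,1,-1,-1)$ and opinions $y_i=\lambda_ix_i$. Repeat the order $3,1,4,2$, followed by all background agents. The constants in the estimates below depend only on the two types and on $\mu$.

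We claim that no background agent $j$ ever switches, and that
\begin{equation}\label{eq:background}
|y_j-x_j\bar y|\le d:=\frac4{N(1-c')}=O(\eps^2).
\end{equation}
If \eqref{eq:background} holds when $j$ is activated, then $|(Wy)_j-x_j\bar y|\le d+4/N$ and $|(Ax)_j-x_j|\le4/N$. So \eqref{eq:pressure} gives $\Lambda_j=-\lambda'\bar y-2\eta'+O(\eps^2)<0$, and $j$ does not switch. Since $\bar y=c'\bar y+\lambda'$, the new opinion differs from $x_j\bar y$ by at most $c'(d+4/N)\le d$. The claim follows by induction.

For a ring agent $i$, the background thus contributes $0$ to $(Ax)_i$ and $O(\eps^2)$ to $(Wy)_i$. In particular, $(Wy)_i=O(\eps)$, so $y_i=\lambda_ix_i+O(\eps)$ at all times. Under \eqref{eq:pattern}, we obtain
\[
\Lambda_i=\begin{cases}\eps(\lambda'\lambda''-2\eta'\mu)+O(\eps^2)&\text{for }i=1,3,\\ \eps(2\eta''\mu-\lambda'\lambda'')+O(\eps^2)&\text{for }i=2,4.\end{cases}
\]
Both values are positive for small $\eps$. By induction, every revision of a ring agent is a switch. \hfill$\blacksquare$

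\end{document}
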